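# Copying Predicates and Quantifiers: Distributional Learning of Montague-Style Grammars, and a Conditional Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study grammars that pair sentences with logical forms and may copy predicates and generalized quantifiers. We fix a finite signature without function symbols on individuals, and count the order of a type with individuals ignored. At order one, which includes determiners, every grammar has a polynomial-time membership test. Moreover, for fixed bounds on types, rules and environments, the non-deleting grammars with a finite environment property are identifiable from positive data and membership queries with polynomial update time. At order two there is a grammar with the same property whose language is not in P, unless the exponential time hypothesis fails.

## 1 Introduction

Distributional learning builds a grammar by observing which constituents fit into which environments. Yoshinaka (2012) set the goal of applying it to sentences paired with Montague-style meanings. The obstacle is copying, which gives one example exponentially many decompositions. He therefore worked with IO context-free tree grammars (IO-CFTGs), under *fiduciality* conditions saying that tests with few copies suffice. Later work treats tree grammars whose nonlinearity is bounded on one side (Kanazawa and Yoshinaka, 2015) or whose decompositions can be listed in polynomial time (Clark et al., 2016).

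These formalisms copy only objects of atomic type. Ordinary semantics copies functions too. In Figure 1, rule $\pi_4$ copies a predicate and $\pi_7$ copies a quantifier.

| | Syntax | Meaning |
|---|---|---|
| $\pi_1$ | $I\to NP\ VP$ | $NP(VP)$ |
| $\pi_2$ | $NP\to$ Adam | $\lambda P.\,P(\mathbf{adam})$ |
| $\pi_3$ | $NP\to$ everyone | $\lambda P.\,\forall z.P(z)$ |
| $\pi_4$ | $NP\to$ both $NP_1$ and $NP_2$ | $\lambda P.\,NP_1(P)\wedge NP_2(P)$ |
| $\pi_5$ | $VP\to$ sleeps | $\lambda x.\,\mathbf{Sleep}(x)$ |
| $\pi_6$ | $VP\to$ loves $NP$ | $\lambda x.\,NP(\lambda z.\mathbf{Love}(x,z))$ |
| $\pi_7$ | $VP\to$ loves and hates $NP$ | $\lambda x.\,NP(\lambda z.\mathbf{Love}(x,z))\wedge NP(\lambda z.\mathbf{Hate}(x,z))$ |

Figure 1: A grammar of sentence–meaning pairs that is not almost linear.

With such rules even parsing is an issue. Membership is polynomial for almost linear and almost affine grammars (Kanazawa, 2007; Bourreau and Salvati, 2011), and decidable for arbitrary simply typed rules (Salvati, 2010). The output languages of macro tree transducers, which copy functions on trees, lie in NP and in deterministic linear space (Engelfriet et al., 2021).

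We locate the boundary of polynomial time in terms of *propositional order*, the order of a type when individuals are ignored. Predicates have order zero. Quantifiers, determiners, predicate modifiers and connectives have order one. Over a fixed signature without function symbols on individuals, we prove the following.

1. Every grammar of order one generates a language in P, however it copies or deletes (Theorem 4). In particular, so does every total deterministic macro tree transducer.
2. Non-deleting grammars of order one with a finite environment property are learnable, for fixed parameters and with no fiduciality condition (Theorem 11).
3. Under the exponential time hypothesis (ETH), some grammar of order two with this property generates a language outside P (Theorem 13). No learner whose conjectures have polynomial-time membership tests can then identify it.

The first result holds because the exponentially many constituents of an example behave in only polynomially many ways on that example. For the second, the learner assembles counterexamples to its own rules from a constant number of positive examples. For the third, we store a truth assignment in a single meaning so that each use of the meaning reveals only one bit.

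## 2 Preliminaries

Types are built from $\mathsf e$ and $\mathsf t$, and every type other than $\mathsf e$ is required to end in $\mathsf t$, hereditarily. The *(propositional) order* is given by

$$\mathrm{ord}(\mathsf t)=0,\qquad \mathrm{ord}(\mathsf e\to\tau)=\mathrm{ord}(\tau),\qquad \mathrm{ord}(\sigma\to\tau)=\max\{\mathrm{ord}(\sigma)+1,\mathrm{ord}(\tau)\}\quad(\sigma\ne\mathsf e).$$

We fix a finite signature $\Sigma$ of *names* of type $\mathsf e$, *relation symbols* of types $\mathsf e^n\to\mathsf t$ ($n\ge0$), *connectives* of types $\mathsf t^n\to\mathsf t$ ($n\ge1$), and *binders* of type $(\mathsf e\to\mathsf t)\to\mathsf t$. We write $Qz.\psi$ for $Q(\lambda z.\psi)$. Terms are simply typed, identified up to $\alpha\beta\eta$-conversion, and written in long normal form.

A *formula* is a term of type $\mathsf t$ whose free variables have type $\mathsf e$. Its syntax tree has atoms as leaves, and connectives and binders as inner nodes. We write $|\psi|$ for the number of nodes, $\psi/\nu$ for the subformula at position $\nu$, and $\|D\|=\sum_{T\in D}|T|$. We say that $\psi$ *occurs* in $T$ if an injective renaming of its free variables turns $\psi$ into a subformula of $T$. This relation is transitive.

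A *sort* is a nonempty tuple of types other than $\mathsf e$. A *grammar* $G$ has finitely many sorted nonterminals, an initial one $I$ of sort $(\mathsf t)$, and finitely many rules

$$A_0\to\rho(A_1,\dots,A_n).$$

Here $\rho$ is a tuple of terms of the sort of $A_0$. Its free variables are *holes* $y_{ij}$, standing for the $j$th component of $A_i$. The sets $\mathcal L(G,A)$ are the least sets such that $\rho[s_1,\dots,s_n]\in\mathcal L(G,A_0)$ whenever all $s_i\in\mathcal L(G,A_i)$. We put $\mathcal L(G)=\mathcal L(G,I)$. The *order* of $G$ is the largest order in its sorts. These are second-order abstract categorial grammars (de Groote, 2001) with tuples and without linearity.

Trees are formulas, and an IO-CFTG is a grammar with types $\mathsf t^m\to\mathsf t$. Words are unary connectives, so strings have type $\mathsf t\to\mathsf t$. A sentence $w$ with meaning $\psi$ is the formula $\langle w(\#),\psi\rangle$, where $\#$ is an atom and $\langle\,,\rangle$ a connective. Thus Figure 1 has order one.

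By $\mathbb G(p,r)$ we denote the grammars of order at most one whose sorts have size at most $r$ and whose rules have at most $p$ right-hand nonterminals and at most $p$ variable occurrences. Every grammar of order at most one lies in some $\mathbb G(p,r)$. These bounds do not limit the copying in a derivation. In Sections 2–4 all sorts have order at most one, and constants may depend on $\Sigma$ and the fixed parameters.

### 2.1 Schemata

A closed term of a type $\tau$ of order at most one has the form $\lambda\vec x.u$, where the *parameters* $\vec x$ are individuals and predicates. The body $u$ is built by connectives and binders from atoms. The head of an atom is a relation symbol or a predicate parameter. Its arguments are names, individual parameters, or variables bound by binders.

Abstract the variables of the last kind from an atom, in order of first occurrence. The result $\xi$ is the *shape* of the atom, and the atom equals $\xi(\vec z)$ for distinct variables $\vec z$. For instance, $P(z',\mathbf{adam},z')$ has shape $\lambda z.P(z,\mathbf{adam},z)$, of arity one. Each $\tau$ has finitely many shapes.

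We regard shapes as unknowns. A *schema* is a tree of connectives and binders with leaves $\xi(\vec z)$, each $\vec z$ consisting of distinct variables. Its *support* is the set of shapes in it. Closed terms of type $\tau$ correspond bijectively to closed schemata over the shapes of $\tau$.

A *valuation* $\theta$ maps each shape of arity $n$ to a term $\lambda z_1\dots z_n.\psi$, where $\psi$ is a formula, possibly open. Capture-avoiding substitution gives a formula $u\theta$. Application is a special case: $(\lambda\vec x.u)\vec M=u\theta$ for $\theta(\xi)=\xi[\vec x:=\vec M]$.

The next lemma combines the dimension argument of Lassez et al. (1988) with the steps of pattern unification (Miller, 1991).

**Lemma 1.** *Let $\Xi$ be a finite set of shapes and $\omega=\sum_{\xi\in\Xi}(1+\mathrm{arity}(\xi))$. Every set $\Theta$ of valuations on $\Xi$ has a subset $B$ with $|B|\le\omega+1$ such that two closed schemata over $\Xi$ that agree on $B$ agree on $\Theta$.*

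*Proof.* A *ladder* of length $n$ consists of valuations $\theta_0,\dots,\theta_n$ and equations $E_1,\dots,E_n$ between closed schemata such that $E_i$ holds under $\theta_0,\dots,\theta_{i-1}$ and fails under $\theta_i$. It suffices to show $n\le\omega$, since the valuations of a longest ladder in $\Theta$ then serve as $B$.

We use induction on $\omega$, treating shapes as abstract symbols with arities. If $\omega=0$ there are no schemata. Let $n\ge1$. On both sides of $E_n$, name bound variables by their depth, avoiding the variables of the valuations. The two sides differ, and $\theta_0$ makes them equal. So at a topmost differing position one side is a leaf $\xi(\vec z)$. Let $u$ be the other side at that position. Then $\xi(\vec z)\theta_j=u\theta_j$ for all $j<n$.

- Suppose $u$ contains $\xi$. Comparing sizes gives $u=\xi(\vec z\,')$, with $z_i\ne z_i'$ for some $i$. Then every $\theta_j(\xi)$ with $j<n$ ignores its $i$th argument.
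- Suppose $u$ has a free variable outside $\vec z$, say as the $i$th argument of a shape $\eta$. Then every $\theta_j(\eta)$ with $j<n$ ignores its $i$th argument.
- Otherwise $\theta_j(\xi)=\lambda\vec z.\,u\theta_j$ for all $j<n$.

In the first two cases, delete the ignored argument everywhere. In the third, replace $\xi$ everywhere by $\lambda\vec z.u$ and discard $\xi$. Either operation decreases $\omega$ and preserves all values under $\theta_0,\dots,\theta_{n-1}$. A ladder of length $n-1$ remains, so $n-1\le\omega-1$. $\square$

### 2.2 Expansions

Let $g$ be a term of type $\mathsf t$ with holes, and prescribe a support $\Xi_y$ for each hole $y$. The *expansion* $g^*$ keeps atoms, connectives and binders. It turns a subterm $y\vec M$ into a node called a *call* of $y$, with one child for each $\xi\in\Xi_y$. That child is the expansion of $\xi[\vec x:=\vec M](\vec z)$, for fresh $\vec z$. This term is an atom or the body of some $M_i$ with individuals substituted, so the recursion terminates.

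Let $s$ assign to each hole $y$ a closed term whose schema $u_y$ has support $\Xi_y$. The *value* of a node is obtained by substituting $s$ into the term that the node expands. The root has value $g[s]$.

**Lemma 2.**

1. *A call of $y$ has value $u_y\theta$, where $\theta(\xi)=\lambda\vec z.\psi_\xi$ and $\psi_\xi$ is the value of its child for $\xi$.*
2. *The value of every node occurs in $g[s]$.*
3. *If $g$ has $O(1)$ variable occurrences, then $g^*$ has size $O(|g|)$, with $O(1)$ calls and $O(1)$ variables in its atoms, and $|g[s]|$ is polynomial in $|g|$ and the size of $s$.*

*Proof.* The first claim is the description of application above. Each $\xi\in\Xi_y$ labels a leaf of $u_y$ whose arguments are distinct bound variables, so $\psi_\xi$ occurs in $u_y\theta$. Transitivity gives the second claim. For the third, calls nest to bounded depth and have boundedly many children, and a call multiplies the largest size of its children's values by at most $|u_y|$. $\square$

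We call the $\theta$ in the first claim the *valuation of the call*.

## 3 Parsing

Fix a closed formula $T$ of size $n$ whose binders bind distinct variables. The *table* of a closed term with schema $u$ consists of its support $\Xi$ and the set

$$\{(\theta,u\theta)\mid \theta\text{ is a valuation on }\Xi\text{ and }u\theta\text{ is a subformula of }T\}.$$

**Lemma 3.** *For a fixed type of order at most one, the valuations that can appear in tables come from a list computable in polynomial time, and there are only polynomially many tables.*

*Proof.* Fix $\Xi$, with $\omega$ as in Lemma 1. If $u\theta$ is a subformula of $T$, then each $\theta(\xi)$ is $\lambda\vec z.\psi$ for a subformula $\psi$ of $T$ and variables $\vec z$ bound in $T$. This leaves at most $n^\omega$ valuations and $n^{\omega+1}$ pairs.

For each table, apply Lemma 1 to the set of its valuations. Call the pairs belonging to the resulting subset $B$ its *key*. If the tables of $u$ and $u'$ have the same key, then $u$ and $u'$ agree on $B$. Hence they agree on every valuation of either table, and the tables coincide. So there are at most $(n^{\omega+1}+1)^{\omega+1}$ tables with support $\Xi$. $\square$

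As in Salvati (2010), we decide membership by evaluating the grammar on finitely many abstractions of terms. Lemma 3 makes their number polynomial.

**Theorem 4.** *For fixed $\Sigma,p,r$, the uniform membership problem for $\mathbb G(p,r)$ is solvable in polynomial time. In particular, every grammar of order at most one generates a language in P.*

*Proof.* We first compute the table of a component $\lambda\vec x.g$ of a rule from the tables of the terms assigned to its holes. Expand $g$ using the supports of those terms, treating $\vec x$ as additional names and relation symbols. The values of the nodes are then schemata, possibly open, over the shapes of the component's type.

A call replaces variables in its children's values only by distinct fresh variables. This changes no shape. Therefore the support of the result is the set of shapes of the atoms of $g^*$. For the same reason, applying a valuation $\theta'$ to the result is equivalent to applying it to the atoms of $g^*$ and evaluating upwards. Here the variables of $g^*$ are chosen fresh for $\theta'$.

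Perform this evaluation for each $\theta'$ in the list of Lemma 3, and abandon it as soon as a value does not occur in $T$. This loses nothing, because every value occurs in the value of the root. At a call of $y$ with valuation $\theta$, the formula $u_y\theta$ has the same free variables as $\theta$. So it occurs in $T$ exactly when an injective renaming of $\theta$ appears in the table for $y$, and that entry supplies its value. Equality up to renaming is tested by numbering variables in order of first occurrence. The new table is thus computed in polynomial time.

Now start with an empty set for each nonterminal and close these sets under the rules, working with tuples of tables. By induction on derivations, the final set for $A$ consists exactly of the tuples of tables of $\mathcal L(G,A)$. By Lemma 3 the closure takes polynomial time. Finally, $T\in\mathcal L(G)$ iff some table for $I$ contains $(\mathrm{id},T)$, where $\mathrm{id}$ maps each shape to itself. $\square$

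Dropping the string components of a grammar, we can also decide whether a given logical form is expressed by some sentence.

**Corollary 5.** *The image of a regular tree language under a total deterministic macro tree transducer is in P.*

*Proof.* Take one nonterminal for each state of a bottom-up automaton for the language. Give it a component of type $\mathsf t^m\to\mathsf t$ for each transducer state with $m$ parameters. For each automaton transition, take the rule whose components are the transducer's right-hand sides for that input symbol. Initial rules select the initial-state component of an accepting nonterminal. Apply Theorem 4. $\square$

## 4 Learning

The learner receives an enumeration of a target language $L_*$ and may ask membership queries. After each example it outputs a grammar, and these conjectures must converge to a grammar for $L_*$.

### 4.1 Environment property

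A term is *non-deleting* if every $\lambda$ binds an occurrence, except possibly the $\lambda$ under a binder. A rule is non-deleting if its components are non-deleting and every hole $y_{ij}$ appears. A *stub* is a closed non-deleting term. Non-deleting rules map tuples of stubs to tuples of stubs.

An *environment* for a sort is a non-deleting term $c$ of type $\mathsf t$ whose free variables are exactly the holes $y_1,\dots,y_m$ for that sort. Write $c\odot s$ for $c[s]$. For a set $E$ of environments, let $E^\lhd$ be the set of tuples $s$ of stubs with $E\odot s\subseteq L_*$. A rule with sets $E_0,\dots,E_n$ attached to its nonterminals is *correct* if

$$E_0\odot\rho[E_1^\lhd,\dots,E_n^\lhd]\subseteq L_*.$$

Otherwise it has a *counterexample*, consisting of $c\in E_0$ and $s_i\in E_i^\lhd$ with $c\odot\rho[s_1,\dots,s_n]\notin L_*$.

**Definition 6.** A non-deleting grammar $G$ has the *$(k,p)$-environment property* if each nonterminal $A$ can be given a nonempty set $E_A$ of at most $k$ environments, each with at most $p$ variable occurrences, so that $E_I=\{y_1\}$ and every rule is correct for $L_*=\mathcal L(G)$. We denote by $\mathbb D(p,r,k)$ the grammars in $\mathbb G(p,r)$ with this property.

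This follows the *very weak* finite context property of Kanazawa and Yoshinaka (2017). It holds whenever there are such sets with $E_A^\lhd=\mathcal L(G,A)$ for all $A$. Every finite language has a grammar with the property.

**Example 7.** For Figure 1, take

$$E_{VP}=\{\langle\text{everyone}(y_1(\#)),\ \forall z.y_2(z)\rangle\},$$
$$E_{NP}=\{\langle y_1(\text{sleeps}(\#)),\ y_2(\lambda z.\mathbf{Sleep}(z))\rangle,\ \langle\text{Adam}(\text{loves}(y_1(\#))),\ y_2(\lambda z.\mathbf{Love}(\mathbf{adam},z))\rangle\}.$$

The first set accepts exactly the verb phrases with their meanings. The first member of $E_{NP}$ forces a noun phrase with its meaning, except that some occurrences of $P$ might be replaced by $\mathbf{Sleep}$. The second member excludes this. Hence $E_A^\lhd=\mathcal L(G,A)$ for every $A$.

### 4.2 Refuting incorrect rules

A counterexample may involve stubs that copy heavily. We find one by a descent related to contradiction backtracing (Shapiro, 1983).

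**Lemma 8.** *For fixed $\Sigma,p,r,k$ there is a polynomial-time procedure with membership queries that takes a finite $D\subseteq L_*$ and a non-deleting rule $\pi$ with attached sets, within the bounds of $\mathbb D(p,r,k)$, and has the following properties.*

1. *It never refutes a correct rule.*
2. *If $\pi$ is incorrect, there is a set $D_\pi\subseteq L_*$ of $O(1)$ examples such that $\pi$ is refuted whenever $D\supseteq D_\pi$. Moreover, $\|D_\pi\|$ is polynomial in the sizes of $\pi$, its attached sets, and its smallest counterexample.*

*Proof.* **Specifications.** A *specification* $S$ consists of a support $\Xi$ and a nonempty list of pairs $(\theta_i,\psi_i)$. A closed schema $u$ *meets* $S$ if it has support $\Xi$ and $u\theta_i=\psi_i$ for all $i$.

Name the bound variables of $u$ and of each $\psi_i$ by their depth, using reserved variables. Then the equations amount to local conditions:

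- each inner node of $u$ has the label found at its position in every $\psi_i$;
- each leaf $\xi(\vec z)$, at position $\nu$, satisfies $\xi(\vec z)\theta_i=\psi_i/\nu$ for all $i$.

In particular $|u|\le|\psi_1|$. There are polynomially many possible leaves at each position. Dynamic programming over the positions of $\psi_1$ and the subsets of $\Xi$ therefore finds a schema meeting $S$, if one exists, in polynomial time.

Given a position $\nu$ and $\Xi'\subseteq\Xi$, the same method finds a *frame* $K(S,\nu,\Xi')$, if one exists. This is a schema with a gap at $\nu$ that satisfies the local conditions elsewhere, and whose shapes together with $\Xi'$ make up $\Xi$. We compute frames deterministically. If $u$ meets $S$ and $\Xi'$ is the support of $u/\nu$, then the frame exists, and

$$u^\nu:=K(S,\nu,\Xi')[u/\nu]$$

also meets $S$. Filling the gap captures variables. If $\nu$ is the root, then $u^\nu=u$.

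**The procedure.** We try all choices in the following steps, abandoning any branch on which a construction is undefined.

1. Choose $c\in E_0$ and put $g=c\odot\rho$. For each hole $y_{ij}$ choose a support that mentions every parameter. Regard the members of $E_i$ ($i\ge1$) as terms in the holes $y_{ij}$, and expand them and $g$. Let $Z$ be the set of variables in the atoms of these expansions. Let $O$ be the set of formulas with free variables in $Z$ that occur in members of $D$.
2. Visit the calls in the expanded environments from the bottom up. At each call, compute its valuation $\theta$ from the earlier choices. Choose a value $\psi\in O$ and append $(\theta,\psi)$ to the specification of its hole. Afterwards every hole has a nonempty specification.
3. Visit the calls of $g^*$ in the same way, but choose $\psi$ differently. Let $S$ be the current specification of the hole, with first value $\psi_1$. Choose a frame $K=K(S,\nu,\Xi')$. Obtain $\psi$ from $K\theta$ by filling the gap with one of the following:
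   - $\xi(\vec z)\theta$, for a possible leaf $\xi(\vec z)$;
   - the label of $\psi_1$ at $\nu$, applied to $\chi_1/\nu_1,\dots,\chi_l/\nu_l$, where $\nu_1,\dots,\nu_l$ are the children of $\nu$ and $\chi_1,\dots,\chi_l\in O$ have their bound variables named by depth.
4. Find a schema meeting each specification. Refute $\pi$ if membership queries show that these stubs and $c$ form a counterexample.

Step 4 ensures the first claim. The term $g$ has $O(1)$ variable occurrences, because $c$ and $\rho$ do. By Lemma 2, $|Z|$ and the number of calls are $O(1)$, so $|O|=O(\|D\|)$. Each call offers polynomially many choices and increases sizes polynomially. The procedure therefore runs in polynomial time.

**A successful branch.** Take a smallest counterexample $(c,s)$, and choose $c$ and the supports of $s$ in Step 1. Put all of $E_i\odot s_i$ ($i\ge1$) into $D_\pi$. By Lemma 2, Step 2 can choose the true values under $s$.

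Any assignment meeting the specifications gives each visited call its recorded valuation and value, by induction from the bottom up. After Step 2, such an assignment therefore gives the members of $E_i$ the same values as $s$ does. It has the same supports, so it consists of stubs and its $i$th tuple lies in $E_i^\lhd$.

During Step 3 we maintain an assignment $s$ that meets all current specifications and has $g[s]\notin L_*$. Consider the next call, with hole $y$ and valuation $\theta$, and let $u$ be the schema of $s(y)$. Call a position $\nu$ of $u$ *bad* if replacing $u$ by $u^\nu$ keeps $g[s]$ outside $L_*$. The root is bad, so there is a bad position $\nu$ with no bad child.

For each child $\nu_j$, replacing $u$ by $u^{\nu_j}$ produces a member of $L_*$. Add it to $D_\pi$. The modified assignment meets the current specifications, so the call still has valuation $\theta$. Its value $\chi_j=u^{\nu_j}\theta$ lies in $O$ by Lemma 2, and

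$$\chi_j/\nu_j=(u/\nu_j)\theta.$$

Hence Step 3 can choose $\psi=u^\nu\theta$. If $\nu$ is a leaf, it can do so without new examples. We replace $u$ by $u^\nu$, which preserves the invariant.

When all calls have been visited, the specifications determine the value of $g$. So Step 4 finds a counterexample. We added $O(1)$ examples. Each schema used is no larger than a subformula of one of the initial examples, so Lemma 2 gives the size bound. $\square$

### 4.3 The learner

Delete from the syntax tree of a term all hole applications and all atoms containing a variable. The remaining connected pieces, with the variables of binders forgotten, are its *fragments*. For a finite set $H$ of formulas, let $\mathrm{Pat}(H)$ consist of the terms, within the bounds $p$ and $r$, all of whose fragments appear in members of $H$.

This set can be listed in polynomial time. A term has $O(1)$ fragments, each determined by at most $p+1$ nodes of an example. There are $O(1)$ ways to join them, and polynomially many ways to choose a binder for each variable occurrence.

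The grammar $\mathcal G(H,D)$ has a nonterminal $[\![E]\!]$ for each nonempty set $E\subseteq\mathrm{Pat}(H)$ of at most $k$ environments of one sort. Its initial symbol is $[\![\{y_1\}]\!]$. A *candidate* is a non-deleting rule

$$[\![E_0]\!]\to\rho([\![E_1]\!],\dots,[\![E_n]\!])$$

within the bounds of $\mathbb G(p,r)$ whose components lie in $\mathrm{Pat}(H)$. The rules of $\mathcal G(H,D)$ are the candidates that Lemma 8 does not refute using $D$.

**Algorithm 1**

> **Data:** examples $T_1,T_2,\dots\in L_*$
> **Result:** grammars $G_1,G_2,\dots$
> let $D:=H:=\varnothing$;
> **for** $n=1,2,\dots$ **do**
> &emsp; let $D:=D\cup\{T_n\}$;
> &emsp; **if** $D\not\subseteq\mathcal L(\mathcal G(H,D))$ **then** reset $H:=D$;
> &emsp; output $\mathcal G(H,D)$ as $G_n$;
> **end for**

**Lemma 9.** *If all rules of a non-deleting grammar $G$ with attached sets $E_A$ are correct, then $\mathcal L(G,A)\subseteq E_A^\lhd$ for every $A$.*

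*Proof.* By induction on derivations. $\square$

**Lemma 10.** *Let $G_*\in\mathbb D(p,r,k)$ generate $L_*$, with rule set $P$ and nonterminal set $N$. There is $D_*\subseteq L_*$ with $|D_*|\le|P|+k|N|$ such that $L_*\subseteq\mathcal L(\mathcal G(H,D))$ whenever $H\supseteq D_*$.*

*Proof.* Remove useless rules and nonterminals. For each rule take an example derived with it. For each $A$ and $c\in E_A$ take $c\odot s$ for some $s\in\mathcal L(G_*,A)$. This lies in $L_*$ by Lemma 9.

Reduction of non-deleting terms preserves a copy of every fragment. So $\mathrm{Pat}(H)$ contains all these environments and rule components. Renaming $A$ to $[\![E_A]\!]$ turns each rule of $G_*$ into a correct candidate, which is never refuted. $\square$

**Theorem 11.** *For fixed $\Sigma,p,r,k$, Algorithm 1 identifies the languages of $\mathbb D(p,r,k)$ in the limit from positive data and membership queries. Each update takes time polynomial in $\|D\|$.*

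*Proof.* The time bound follows from Theorem 4 and Lemma 8. Once $D\supseteq D_*$, Lemma 10 allows at most one further reset. So $H$, and with it the finite set of candidates, is eventually constant.

Eventually $D$ also contains $D_\pi$ for every incorrect candidate $\pi$. From then on the conjecture consists of exactly the correct candidates. Its language is contained in $L_*$ by Lemma 9. It contains every example, since no further reset occurs. $\square$

Polynomial update time alone can be achieved by postponing work (Pitt, 1989). The data bounds give more: $|P|+k|N|$ examples supply all target rules, and each incorrect rule is removed by $O(1)$ examples of size polynomial in that of the rule, its environments and its smallest counterexample.

## 5 Order Two

Stubs, environments and Definition 6 make sense at every order. Fix $d\ge2$. We use atoms $a,b$ and binary connectives $f,g_1,\dots,g_d$. Put $\gamma=\mathsf t\to\mathsf t\to\mathsf t$ and $\tau=\gamma^d\to\mathsf t$, so $\tau$ has order two. Write $[u_1,\dots,u_m]$ for the list $f(u_1,f(\dots f(u_m,a)\dots))$.

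For $m\ge3$ and $1\le j\le m$, let

$$P_j=\lambda xx'.[x,\dots,x,x',x,\dots,x],$$

where the list has length $m$ and $x'$ stands in position $j$. Then

$$P_j\,u\,u'=P_l\,u\,u'\iff j=l\ \text{ or }\ u=u'.\tag{1}$$

Let $J=\{1,\dots,m\}^d$. For $w\in J$, let $\vec P_w=(P_{w_1},\dots,P_{w_d})$.

**Lemma 12.** *For each $\alpha:J\to\{0,1\}$ there is a stub $V_\alpha$ of type $\tau$ such that, for all $\alpha,\alpha'$ and $w\in J$,*

$$V_\alpha\vec P_w=V_{\alpha'}\vec P_w\iff\alpha(w)=\alpha'(w).$$

*For fixed $d$, these formulas can be computed in time $2^{O(m\log m)}$.*

*Proof.* Let $h_1,\dots,h_d$ be variables of type $\gamma$. For $v\in J$, start from the pair $(a,b)$. Go through all $(i,l)$ with $1\le i\le d$, $1\le l\le m$ and $l\ne v_i$, applying each time the step

$$(u,u')\mapsto(h_i\,u\,u',\ P_l\,u\,u').$$

Call the final pair $(U_v^0,U_v^1)$. Since $m\ge3$, both terms contain every $h_i$.

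Substitute $\vec P_w$ for $\vec h$. By (1), an equal pair stays equal, and an unequal pair becomes equal exactly at a step with $l=w_i$. Such a step exists iff $w\ne v$. Thus $U_v^0$ and $U_v^1$ have different values iff $w=v$. The term

$$V_\alpha=\lambda\vec h.\,[\,U_v^{\alpha(v)}\,]_{v\in J}$$

therefore has the required property. After substitution, each step multiplies the larger size in the pair by at most $3m$. So the list has $m^d$ entries, each of size at most $(3m)^{dm}$. $\square$

ETH implies that 3SAT with $n$ variables cannot be decided in time $2^{o(n)}$ (Impagliazzo and Paturi, 2001).

**Theorem 13.** *For each $d\ge2$ there is a non-deleting grammar $G_d$ of order two with the $(1,3)$-environment property such that satisfiability of a 3-CNF $\varphi$ with $n$ variables reduces to membership in $\mathcal L(G_d)$ in time $|\varphi|^{O(1)}2^{O(n^{1/d}\log n)}$. Consequently:*

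1. *Under ETH, $\mathcal L(G_d)$ cannot be decided in time $2^{O((\log N)^{d-\varepsilon})}$ on inputs of size $N$, for any $\varepsilon>0$. In particular $\mathcal L(G_2)\notin\mathrm P$.*
2. *If every grammar of order two generates a language in P, then $\mathrm{NP}\subseteq\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{n^\varepsilon})$.*

*Proof.* **The grammar.** For each type $\sigma$ of the form $\mathsf t^i\to\mathsf t$ ($i\le2$) or $\gamma^i\to\mathsf t$ ($i\le d$), take a nonterminal $A_\sigma$ generating all stubs of type $\sigma$. Finitely many non-deleting rules suffice. The base rules give $a$, $b$ and $\lambda x.x$. The others have the form $\lambda\vec x.\,h\,(y_1\vec x_1)\,(y_2\vec x_2)$, where $h$ is a binary connective or parameter, and the subsequences $\vec x_1,\vec x_2$, together with $h$, cover $\vec x$.

For $V$ of type $\tau$ and $s_1,\dots,s_d$ of type $\gamma$, put

$$\mathrm{show}(V,\vec s)=f([s_1ab,\ s_1ba,\ \dots,\ s_dab,\ s_dba],\ V\vec s).$$

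This formula determines $\vec s$. Indeed, the possible leaves $x,x',a,b$ of $s_i$ appear in $(s_iab,s_iba)$ as the distinct pairs $(a,b),(b,a),(a,a),(b,b)$.

Add a nonterminal $C$ of sort $(\tau,\mathsf t)$ and the rules below. Each $s_i$ comes from $A_\gamma$.

- $C\to(V,a)$, with $V$ from $A_\tau$.
- $C\to(V,f([u_1,u_2,u_3],u))$, with $(V,u)$ from $C$. One $u_j$ is $\mathrm{show}(V,\vec s)$ and the other two come from $A_{\mathsf t}$. This gives three rules.
- $I\to f(\mathrm{show}(V,\vec s),u)$, with $(V,u)$ from $C$.
- $I\to g_1(f(Vg_1\dots g_d,\ Vf\dots f),u)$, with $(V,u)$ from $C$.
- $I\to g_2(a,u)$, with $u$ from $A_{\mathsf t}$.

**The environment property.** For $A_\sigma$, use $g_2(a,y_1\vec M)$ with any constants $\vec M$ of the right types. By the last rule it accepts every stub. For $C$, use

$$g_1(f(y_1g_1\dots g_d,\ y_1f\dots f),\ y_2).$$

Only the fourth kind of rule produces a formula with root $g_1$. The two displayed applications determine $V$, since its $i$th parameter appears as the pair of labels $(g_i,f)$ while a constant appears twice as itself. So this environment accepts exactly $\mathcal L(G_d,C)$. Hence $E_A^\lhd=\mathcal L(G_d,A)$ for every $A$.

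**The reduction.** Let $m=\max\{3,\lceil(n+1)^{1/d}\rceil\}$. Identify the variables of $\varphi$ with distinct points of $J$, leaving a spare point $o$. For $w\in J$ and $\beta\in\{0,1\}$, let

$$T_{w,\beta}=\mathrm{show}(V_\alpha,\vec P_w)\quad\text{for any }\alpha\text{ with }\alpha(w)=\beta.$$

By Lemma 12 this is well defined, and $T_{w,0}\ne T_{w,1}$. Encode the literal asserting that $w$ has value $\beta$ by $T_{w,\beta}$, and a clause by the list of its three literals. Let $T_\varphi=f(T_{o,0},u_\varphi)$, where $u_\varphi$ is the list of clauses. It is computable within the stated time.

Suppose $\alpha$ satisfies $\varphi$, extended to $J$ with $\alpha(o)=0$. Use $V_\alpha$ to generate $T_{o,0}$ and one true literal of each clause. Generate the remaining literals from $A_{\mathsf t}$. This derives $T_\varphi$.

Conversely, a derivation of $T_\varphi$ must begin with the rule of root $f$. It uses a single $V$ and selects from each clause a literal with $T_{w,\beta}=\mathrm{show}(V,\vec s)$ for some $\vec s$. Necessarily $\vec s=\vec P_w$. Since $\mathrm{show}(V,\vec P_w)$ cannot equal both $T_{w,0}$ and $T_{w,1}$, the selected literals are consistent. So $\varphi$ is satisfiable.

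**The consequences.** After repeated clauses are removed, $\log|T_\varphi|=O(n^{1/d}\log n)$. Since $(n^{1/d}\log n)^{d-\varepsilon}=o(n)$, the first claim follows. The second follows by taking $d$ arbitrarily large and using the NP-completeness of 3SAT. $\square$

**Corollary 14.** *Under ETH, no learner whose conjectures all have polynomial-time membership tests identifies $\mathcal L(G_2)$, whatever queries and running time it uses.*

*Proof.* Its final conjecture would place $\mathcal L(G_2)$ in P. $\square$

## 6 Discussion

Distributional learning extends from trees to sentence–meaning pairs with variable binding and copied quantifiers, and it does not require listing the decompositions of an example. Under ETH, order one is the highest propositional order at which all grammars have polynomial-time membership. This remains so when each nonterminal is characterized by a single small environment.

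The positive results have limits. The degrees of the polynomials are large and depend on the signature as well as on the parameters. Function symbols on individuals are excluded, because they would give infinitely many shapes. We have treated only the dual approach, in which nonterminals are characterized by environments. Our condition on grammars is also incomparable with almost linearity, which permits types of any order but no copying of functions.

Theorem 13 does not make every type of order two hard. We leave open the case of Montague's raised verb type $((\mathsf e\to\mathsf t)\to\mathsf t)\to\mathsf e\to\mathsf t$, and whether order two already contains an NP-complete language.
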